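\documentclass[a4paper,11pt]{amsart}
\usepackage{amssymb}
\usepackage[margin=1in]{geometry}

\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}
\renewcommand{\phi}{\varphi}
\newcommand{\eps}{\varepsilon}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\M}{\mathbb{M}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Er}{\mathcal{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\id}{id}
\DeclareMathOperator{\Wg}{Wg}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\begin{document}

\title[A threshold for random quantum channels]{A threshold in the number of uses for quantum communication through random channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Random quantum channel, Quantum capacity, Coherent information, Entanglement fidelity, Adapted inputs}

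\begin{abstract}
We study $r$ copies of one Haar random channel with output dimension $k$, environment dimension $k^\gamma$ and input dimension $tk^{1+\gamma}$. The parameters $r$, $\gamma\geq1$ and $0<t<1$ are fixed, codes may depend on the channel, and all results hold with probability tending to one as $k\to\infty$.

For $t\leq 1/2$ and messages of dimension $k^s$, $0<s<1$, we find a sharp threshold. If $r<\gamma+s$, the best entanglement fidelity tends to $t$, which a single use already achieves. If $r>\gamma+s$, it is at least $t+(1-t)t^{r-1}-o(1)$.

For all $t$ and $r<\gamma/2$, the coherent information of $r$ uses is $r\max(2t-1,0)\log k+O(\log\log k)$. Nevertheless, for $\gamma\geq2$ and $t\geq 1/2-c/\gamma$, the quantum capacity is at least $c\gamma^{-2}\log k$, where $c>0$ is an absolute constant. Hence, for any prescribed number of uses, there are Haar ensembles in which the coherent information of that many uses is a vanishing fraction of the capacity.
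\end{abstract}

\maketitle

\section{Introduction}

\subsection{Background}
The rate at which a channel $\Lambda$ can transmit quantum information is given by the formula of Lloyd, Shor and Devetak \cite{lloyd,devetak}:
\begin{equation}\label{eq:LSD}
Q(\Lambda)=\sup_{r\geq1}\frac1r I_c(\Lambda^{\otimes r}),
\qquad
I_c(\Lambda)=\max_\rho\left[S(\Lambda(\rho))-S(\Lambda^C(\rho))\right].
\end{equation}
Here $S$ is the von Neumann entropy, $\Lambda^C$ is the complementary channel, and $I_c$ is called the coherent information. The supremum over $r$ cannot be dropped \cite{dss}. Two channels of capacity zero can have a positive joint capacity \cite{smith-yard}, and the gain from joint use can be proportional to the number of qubits \cite{smith-smolin}. For every $r$ there is a channel with $I_c(\Lambda^{\otimes r})=0<Q(\Lambda)$ \cite{cubitt}, even in a fixed dimension \cite{lownoise}. All these channels have a special structure. They do not tell us how many uses a \emph{typical} channel needs.

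For the minimum output entropy, non-additivity was discovered on random channels \cite{hastings}. The argument pairs a channel with its complex conjugate \cite{hayden-winter}, and it has been analyzed very precisely \cite{bcn}. Less is known about the coherent information. Singh and Datta \cite{singh-datta} proved that it is almost surely positive when the output is larger than the environment, and asked what can be said about $I_c$ and $Q$ in the remaining case. Leditzky et al.\ \cite{platypus} observed numerically that a particular qutrit channel is superadditive with many random qubit channels.

Our starting point is the work of Collins, Fukuda and Nechita \cite{cfn} on random isometries $\C^{tkn}\to\C^k\otimes\C^n$. They showed that two identical channels, unlike two conjugate ones, have a flat output on generalized Bell states chosen independently of the channel. They also computed how a mixed input separates the output spectrum of a product channel from that of its complement. Finally, they proposed mixed inputs \emph{adapted} to the channel, that is, built from the same random matrix, and left their analysis open. The entropy difference between a channel and its complement is exactly the quantity in \eqref{eq:LSD}. We optimize it, as well as the entanglement fidelity, over all adapted inputs for several identical channels. Whereas $k$ is fixed in \cite{cfn}, we let $k$ and $n$ grow together.

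\subsection{Results}
Let $\Phi$ be the Haar random channel with output dimension $k$, environment dimension $n\approx k^\gamma$ and input dimension about $tkn$. We fix $\gamma\geq1$, $0<t<1$ and the number of uses $r$. The statements below hold with probability tending to one as $k\to\infty$.

Our first result locates the point at which coding over several uses starts to help. Let $F_M$ be the best entanglement fidelity for a message of dimension $M\approx k^s$. For $t\leq1/2$ and $0<s<1$, Theorem \ref{thm:fidelity} states that
\begin{align*}
F_M(\Phi^{\otimes r})&=t+o(1) &&\text{if } r<\gamma+s,\\
F_M(\Phi^{\otimes r})&\geq t+(1-t)t^{r-1}-o(1) &&\text{if } r>\gamma+s.
\end{align*}
The threshold is $k^r=nM$. It compares the output of all the uses with the environment of only one of them.

Our second result concerns \eqref{eq:LSD}. Write $u_+=\max(u,0)$. By Theorems \ref{thm:coherent} and \ref{thm:capacity}, there is an absolute constant $c>0$ such that
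\begin{align*}
I_c(\Phi^{\otimes r})&=r(2t-1)_+\log k+O(\log\log k) &&\text{if } r<\gamma/2,\\
Q(\Phi)&\geq c\gamma^{-2}\log k &&\text{if } \gamma\geq2 \text{ and } t\geq 1/2-c/\gamma.
\end{align*}
At $t=1/2$, the least $r$ for which $I_c(\Phi^{\otimes r})$ is of order $\log k$ lies between $\gamma/2$ and $\gamma$. It is exactly $\lfloor\gamma\rfloor$ if inputs are restricted to rank at most $k$. Thus the phenomenon of \cite{cubitt}, with $O(\log\log k)$ in place of zero and with a capacity of order $\log k$, is typical in these ensembles.

The lower bounds combine an adapted encoding with two known ideas. One is to send a ``shield'' \cite{hhho} through erasure channels \cite{smith-yard,cubitt}. The other is to decode a random isometry with the help of side information \cite{hayden-preskill}.

The main work is in the upper bounds, since the encoder, the decoder and all $r$ channels depend on the same random matrix. Strong convergence theorems describe output sets for fixed $k$ \cite{cfn2} and the norms of polynomials with deterministic coefficients \cite{cgh}. We need an estimate that is uniform over the coefficients, all the way up to the threshold. We obtain it by showing that the adjoint of $\Phi^{\otimes r}$, composed with the inverse of a depolarizing map, is almost multiplicative on a suitable class of operators (Theorem \ref{thm:comparison}).

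Section \ref{sec:review} fixes the model and collects the tools. Section \ref{sec:adapted} constructs the adapted inputs, and Section \ref{sec:tests} proves the comparison with the depolarizing channel. Sections \ref{sec:fidelity} and \ref{sec:coherent} deduce the results on fidelity and on coherent information.

\section{Review on random quantum channels and Gaussian estimates}\label{sec:review}

\subsection{Random quantum channels}
Fix $t\in(0,1)$ and $\gamma\geq1$. Logarithms are natural, and we put
\[
n=\lfloor k^\gamma\rfloor,\qquad N=kn,\qquad d=\lfloor tN\rfloor,\qquad L=\log k.
\]
Let $A=\C^k$ and $E=\C^n$, and let $V:\C^d\to A\otimes E$ be a Haar distributed isometry. We define
\[
\Phi(\rho)=\Tr_E[V\rho V^*],\qquad P=VV^*,\qquad P^\circ=P-t.
\]
The adjoint map is $\Phi^*(a)=V^*(a\otimes1)V$. The same $V$ is used in every factor of $\Phi^{\otimes r}$.

Throughout, $k$ is large, and \emph{with high probability} means with probability tending to one as $k\to\infty$. The constants $C$ and those implicit in $O(\cdot)$ may depend on the fixed parameters $t,\gamma,r,s$. We write $\|\cdot\|$ for the operator norm and $\|\cdot\|_p$ for the unnormalized Schatten norms. For a vector $\xi$ in a tensor product, $\xi_E$ denotes the marginal of $\xi\xi^*$ on the factor $E$. Identity factors are often omitted.

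\subsection{Fidelity and coherent information}
Let $\phi_M$ be the Bell state on $\C^M\otimes\C^M$. For a channel $\Lambda$ we set
\[
F_M(\Lambda)=\max_{\mathcal C,\mathcal R}\ \big\langle\phi_M,\ \big((\mathcal R\circ\Lambda\circ\mathcal C)\otimes\id\big)(\phi_M\phi_M^*)\,\phi_M\big\rangle,
\]
where the encoder $\mathcal C$ and the decoder $\mathcal R$ are arbitrary channels.

We write $I_c^M(\Lambda)$ for the maximum in \eqref{eq:LSD} over inputs of rank at most $M$. Such an input is purified by a reference system $B=\C^M$. If $\omega$ is the joint state of the output and $B$, the entropy difference in \eqref{eq:LSD} equals $S(\Tr_B\omega)-S(\omega)$. It cannot increase when a channel is applied to the output. The next lemma is a standard extreme point argument.

\begin{lemma}\label{lem:rank}
If $\Lambda$ has output dimension $D$, then $I_c(\Lambda)=I_c^D(\Lambda)$.
\end{lemma}
\begin{proof}
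On the set of inputs with a prescribed output, the entropy difference is convex, so it is maximal at an extreme point. If $\rho$ has rank larger than $D$, then $\Lambda$ annihilates a nonzero Hermitian matrix supported on the range of $\rho$. This matrix has trace zero, so $\rho$ is not extreme.
\end{proof}

The erasure channel on $\C^m$ with success probability $q$ is $\Er_{m,q}(\rho)=q\rho\oplus(1-q)\Tr\rho$. Its capacity is $(2q-1)_+\log m$ \cite{bds}. Let $\tr=k^{-1}\Tr$ on $\M_k(\C)$. The depolarizing channel
\[
\Delta_t(a)=ta+(1-t)\tr(a)1
\]
is $\Er_{k,t}$ followed by a channel. Therefore
\begin{equation}\label{eq:depol}
I_c(\Delta_t^{\otimes r})\leq r(2t-1)_+L.
\end{equation}

\subsection{Unitary integration}
We need two consequences of the Weingarten formula \cite{collins-sniady}. First, fix $p$, and let $u_1,\dots,u_p$ be distinct columns of a Haar unitary of size $D$. With permutations acting on the tensor factors,
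\begin{equation}\label{eq:W1}
\E[u_1u_1^*\otimes\cdots\otimes u_pu_p^*]=\sum_{\sigma\in\mathcal S_p}\Wg(D,\sigma)\,\sigma=D^{-p}\big(1+O(1/D)\big)
\end{equation}
in operator norm. Second, let $U$ be a Haar isometry into $\C^{k'}\otimes E$. Let $\mathsf F_E$ exchange two copies of $E$, and let $\mathsf F$ exchange two copies of the domain of $U$. Then
\begin{equation}\label{eq:W2}
\E\big[(U^*)^{\otimes2}\,\mathsf F_E\,U^{\otimes2}\big]=\alpha+\beta\mathsf F,
\qquad 0\leq\alpha\leq\frac1n,\quad 0\leq\beta\leq\frac1{k'}.
\end{equation}

\subsection{Gaussian estimates}
Let $G$ be an $N\times N$ matrix of independent centered complex Gaussian entries of variance $1/N$. We use the following standard facts. The second is the noncommutative Khintchine inequality \cite[Chapter 4]{tropp}, and the third follows from Gaussian concentration \cite{ledoux}.
\begin{enumerate}
\item[(G1)] The compression of $G$ to a fixed subspace of dimension $D$ has expected norm at most $C\sqrt{D/N}$.
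\item[(G2)] If the $g_i$ are independent standard complex Gaussians and the matrices $a_i$ have at most $D$ rows and $D$ columns, then
\[
\E\Big\|\sum g_ia_i\Big\|\leq C\sqrt{\log (2D)}\ \max\Big(\Big\|\sum a_i^*a_i\Big\|,\Big\|\sum a_ia_i^*\Big\|\Big)^{1/2}.
\]
\item[(G3)] If $\mathcal K_1,\dots,\mathcal K_m$ are sets of matrices $K$ with $\|K\|_2^2\leq w$, then
\[
\E\max_i\sup_{K\in\mathcal K_i}|\Tr GK|\leq\max_i\E\sup_{K\in\mathcal K_i}|\Tr GK|+C\sqrt{\frac{w\log m}{N}}.
\]
\end{enumerate}

The next lemma replaces identical copies of $P^\circ$ by independent Gaussian matrices. The idea of comparing Haar and Gaussian matrices through a conditional expectation is due to Marcus and Pisier \cite{marcus-pisier}.

\begin{lemma}\label{lem:decouple}
Fix $p\geq1$, and let $G_1,\dots,G_p$ be independent copies of $G$. If $\nu$ is a seminorm on $\M_N(\C)^{\otimes p}$ with $\nu\leq\|\cdot\|$, then
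\[
\E\,\nu\big((P^\circ)^{\otimes p}\big)\leq C\,\E\,\nu(G_1\otimes\cdots\otimes G_p)+\frac CN,
\]
where $C$ depends only on $p$ and $t$.
\end{lemma}
\begin{proof}
We construct $P$ from the GUE matrices $H_j=(G_j+G_j^*)/\sqrt2$. Put $a=\lfloor d/p\rfloor$ and $b=\lfloor(N-d)/p\rfloor$. Independently of the $G_j$, choose a Haar distributed orthogonal decomposition of $\C^N$ into $p$ blocks of dimension $a+b$ and two further subspaces, of dimensions $d-pa$ and $N-d-pb$. Let $P_0^+$ and $P_0^-$ be the projections on these two subspaces.

Compress $H_j$ to the $j$th block. Let $P_j^+$ be the spectral projection of this compression for its $a$ largest eigenvalues, and $P_j^-$ the one for the other $b$. The law of the family $\mathbf P=(P_j^\pm)_{j=0}^p$ is unitarily invariant. In particular $P=\sum_{j=0}^pP_j^+$ has the required distribution.

Given $\mathbf P$, the matrices $H_j$ are independent. The entries of $H_j$ outside its block remain centered, and the eigenvalues of the block are independent of its eigenvectors. As the expected trace of the block is zero,
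\[
\E[H_1\otimes\cdots\otimes H_p\mid\mathbf P]=\theta^p\bigotimes_{j=1}^p\Big(\frac{P_j^+}a-\frac{P_j^-}b\Big),
\]
where $\theta$ is the expected sum of the $a$ largest eigenvalues. Wigner's theorem gives $\theta\geq N/C$.

Given $P$, the $P_j^+$ and the $P_j^-$ form independent Haar decompositions of the range and the kernel of $P$. Expand the tensor product and apply \eqref{eq:W1} in each of these two spaces. This gives
\begin{align*}
\E[H_1\otimes\cdots\otimes H_p\mid P]
&=\theta^p\Big[\Big(\frac Pd-\frac{1-P}{N-d}\Big)^{\otimes p}+O(N^{-p-1})\Big]\\
&=\Big(\frac{\theta N}{d(N-d)}\Big)^p\big[(P^\circ)^{\otimes p}+O(1/N)\big]
\end{align*}
in operator norm. The scalar factor is bounded below, so Jensen's inequality proves the lemma with $H_j$ in place of $G_j$. Finally, expand each $H_j$ and use that $G_j^*$ has the law of $G_j$.
\end{proof}

\section{Adapted mixed inputs for $\Phi^{\otimes r}$}\label{sec:adapted}

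Say that $\Lambda$ \emph{simulates} $\Lambda'$ if, after composition with an isometric encoder and with a decoder, it is within diamond distance $O(L^{-2})$ of $\Lambda'$. This relation is transitive and passes to tensor products of a fixed number of factors. If $M$ and the output dimension of $\Lambda'$ are polynomial in $k$, it implies
\[
F_M(\Lambda)\geq F_M(\Lambda')-o(1),\qquad I_c^M(\Lambda)\geq I_c^M(\Lambda')-o(1).
\]
The second inequality follows from data processing and Fannes' inequality.

\subsection{A flagged channel inside $\Phi$}
The sender chooses the vector that she would like to see in $A\otimes E$, and projects it on the range of $V$. To make this precise, fix a prime $\ell$ between $k/(2L^6)$ and $k/L^6$. Split $A=A'\oplus A''$ with $\dim A'=\ell$.

\begin{lemma}\label{lem:flag}
There is a Haar distributed isometry $U:A'\otimes E\to A''\otimes E$, determined by $P$, such that with high probability $\Phi$ simulates the channel
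\[
\Psi(\rho)=t\,\Tr_E[\rho]\ \oplus\ (1-t)\,\Tr_E[U\rho U^*]
\]
with input space $A'\otimes E$. In particular, $\Phi$ simulates $\Er_{\ell,t}$.
\end{lemma}
\begin{proof}
Let $\Pi$ be the projection on $A'\otimes E$, and regard $R=\Pi P\Pi$ as an operator on that space. Almost surely its spectrum lies in $(0,1)$. Write the polar decomposition
\[
(1-\Pi)P\Pi=U(R-R^2)^{1/2}.
\]
The law of $P$ is invariant under the unitary group of $A''\otimes E$, so $U$ is Haar distributed. The operator
\[
W=P\Pi R^{-1/2}=R^{1/2}+U(1-R)^{1/2}
\]
is an isometry from $A'\otimes E$ into the range of $V$.

By Lemma \ref{lem:decouple} and (G1), $\E\|R-t\|\leq CL^{-3}$. Hence, with high probability, $W$ is within $O(L^{-2})$ of $\sqrt t\,\Pi+\sqrt{1-t}\,U$. Encode with $V^*W$, and let the receiver measure whether the output lies in $A'$ or in $A''$. This simulates $\Psi$. To obtain $\Er_{\ell,t}$, put a fixed vector in the input factor $E$ and replace the second block by a flag.
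\end{proof}

\subsection{Sending a shield}
The second block of $\Psi$ need not be treated as an erasure. We entangle the input factor $E$ with a system $K$, the shield, and send $K$ through another channel. When $K$ arrives, the receiver may be able to decode this block as well.

\begin{theorem}\label{thm:shield}
Let $M\leq\ell$ and $m\leq n$ be positive integers depending on $k$, and let $q\in[0,1]$. With high probability,
\begin{equation}\label{eq:shieldI}
I_c^M(\Phi\otimes\Er_{m,q})\geq(2t-1)\log M+(1-t)q\log\min\Big(M^2,\frac{kmM}n\Big)-O(\log L).
\end{equation}
If moreover $km\geq L^2nM$, then with high probability
\begin{equation}\label{eq:shieldF}
F_M(\Phi\otimes\Er_{m,q})\geq t+(1-t)q-o(1).
\end{equation}
\end{theorem}
\begin{proof}
By Lemma \ref{lem:flag} we may replace $\Phi$ by $\Psi$. Put $\phi_M$ between the reference $B$ and a subspace of $A'$. Put $\phi_m$ between a subspace of $E$ and the input $K$ of the erasure channel. The receiver knows which of the following three cases occurs, so the fidelity and the coherent information are averages over them.

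With probability $t$ he receives $A'$. The fidelity is then $1$ and the coherent information is $\log M$. With probability $(1-t)(1-q)$ he receives $A''$ and not $K$. Here we use the trivial lower bounds $0$ and $-\log M$.

With probability $(1-t)q$ he receives both $A''$ and $K$. Let $\omega$ be the pure state of $A''EBK$ obtained by applying $U$. By \eqref{eq:W2},
\[
\E\Tr\omega_{EB}^2\leq\frac1{nM}+\frac1{(k-\ell)m}.
\]
Markov's inequality then gives, with high probability,
\begin{equation}\label{eq:purity}
\Big\|\omega_{EB}-\frac1{nM}\Big\|_2^2=\Tr\omega_{EB}^2-\frac1{nM}\leq\frac L{km}.
\end{equation}
The coherent information in this case is
\[
S(\omega_{EB})-S(\omega_E)\geq-\log\Tr\omega_{EB}^2-\log n\geq\log\min\Big(M,\frac{km}n\Big)-\log(2L).
\]
Averaging over the three cases proves \eqref{eq:shieldI}.

If $km\geq L^2nM$, then \eqref{eq:purity} shows that $\omega_{EB}$ is within $L^{-1/2}$ of the maximally mixed state in trace norm. By Uhlmann's theorem, an isometry on $A''K$ takes $\omega$ to within $o(1)$ of $\phi_n\otimes\phi_M$. This proves \eqref{eq:shieldF}.
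\end{proof}

\subsection{Consequences of Theorem \ref{thm:shield}}
By Lemma \ref{lem:flag}, the erasure channel can be built from further uses of $\Phi$. The statements below hold with high probability.

\subsubsection*{Example 1: an uncoded shield}
Spread $K$ over $r-1$ uses, and declare an erasure unless all the pieces arrive. Then $\Phi^{\otimes r}$ simulates $\Phi\otimes\Er_{m,q}$ with
\begin{equation}\label{eq:ex1}
m=\min(n,\ell^{r-1}),\qquad q=t^{r-1}.
\end{equation}

\subsubsection*{Example 2: a coded shield}
Let $g=\lceil\gamma\rceil+1$, so that $\ell^g\geq n$. Since $\ell$ is a prime larger than $g^2$, there is a quantum code which encodes $g$ systems of dimension $\ell$ into $g^2$ such systems and corrects any $(g^2-g)/2$ erasures \cite{gbr}. Hence $\Phi^{\otimes(g^2+1)}$ simulates $\Phi\otimes\Er_{m,q}$ with
\begin{equation}\label{eq:ex2}
m=n,\qquad q=\mathbb P\big[\mathrm{Bin}(g^2,t)\geq(g^2+g)/2\big].
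\end{equation}

\section{Well-behaved tests for $\Phi^{\otimes r}$}\label{sec:tests}

We turn to bounds that hold for all inputs. Let $A^r=A_1\otimes\cdots\otimes A_r$ be the output of $\Phi^{\otimes r}$. Let $B$ be a reference system whose dimension depends on $k$ and satisfies
\begin{equation}\label{eq:dim}
k^r\dim B\leq k^2n.
\end{equation}
For operators on $A^r\otimes B$, let $\T_j$ be the map which acts as $a\mapsto\tr(a)1$ on $A_j$. Put
\[
\partial_j=\id-\T_j,\qquad \D_t=\Delta_t^{\otimes r}\otimes\id_B=\prod_{j=1}^r\big(t\id+(1-t)\T_j\big).
\]
The $\T_j$ are commuting conditional expectations. We use the norms $|y|_j=\|\T_j(y^*y)\|^{1/2}$, which satisfy
\begin{equation}\label{eq:rules}
|\T_iy|_j\leq|y|_j,\qquad|\partial_jy|_j\leq|y|_j,\qquad|uyv|_j\leq\|u\|\,|y|_j\,\|v\|\quad\text{if }\T_jv=v.
\end{equation}

A Hermitian operator $Z$ on $A^r\otimes B$ with $\|Z\|\leq1$ is called a \emph{well-behaved test} if it satisfies the following two assumptions.

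\medskip
\noindent{\bf Assumption 1:} $|\partial_jZ|_j\leq L^{-9}$ for $j=1,\dots,r$.

\smallskip
\noindent{\bf Assumption 2:} $\|Z\|_2^2\leq nL^{-33}$.
\medskip

Assumption 1 can be arranged at a small cost by smoothing (Lemma \ref{lem:smooth}). Assumption 2 is the one which produces the thresholds.

\begin{theorem}\label{thm:comparison}
Assume \eqref{eq:dim}. With high probability, for all well-behaved tests $Z$ and all states $\rho$ on $(\C^d)^{\otimes r}\otimes B$ simultaneously,
\[
\Tr\big[Z\,(\Phi^{\otimes r}\otimes\id)(\rho)\big]\leq\big(\lambda_{\max}(\D_tZ)\big)_++\frac CL.
\]
\end{theorem}

The proof has a probabilistic part and an algebraic part.

\subsection{A uniform estimate}
Put $\delta=L^{-8}$. Let $\X_j$ be the set of Hermitian operators $x$ on $A^r\otimes B$ with
\[
\|x\|\leq1,\qquad|x|_j\leq\delta,\qquad\|x\|_2^2\leq\delta^4n.
\]
For $J\subseteq\{1,\dots,r\}$, let $P_J^\circ$ act as $P^\circ$ on $A_i\otimes E_i$ for each $i\in J$, and as the identity elsewhere.

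\begin{proposition}\label{prop:uniform}
Assume \eqref{eq:dim}. With high probability, $\|xP_J^\circ x\|\leq1/L$ for all $J$, all $j\in J$ and all $x\in\X_j$.
\end{proposition}
\begin{proof}
{\bf Step 1: reduction to one Gaussian matrix.}
Fix $j\in J$, and write $A,E$ for $A_j,E_j$. Let $X$ be the product of $B$ and the other outputs, and let $X'$ be the product of the other environments. By \eqref{eq:dim}, $\dim X\leq N$. We shall prove that, for every deterministic contraction $T$ on $X\otimes X'$,
\begin{equation}\label{eq:goal}
\E\sup_{x\in\X_j}\|x(G\otimes T)x\|\leq CL^2\sqrt{L\delta}=CL^{-3/2},
\end{equation}
where $G$ acts on $A\otimes E$.

This suffices. Apply Lemma \ref{lem:decouple} to the seminorm $\sup_{x\in\X_j}\|x(\cdot)x\|$, and condition on the $G_i$ with $i\neq j$. Their tensor product, divided by its norm, plays the role of $T$, and the expectation of that norm is bounded. Markov's inequality and a union bound over $(J,j)$ then give the proposition.

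Deleting the eigenvalues of modulus less than $\delta$ keeps $x$ in $\X_j$, and changes the norm in \eqref{eq:goal} by at most $2\delta\|G\|$. We may therefore assume that $x$ has rank at most $\varrho=\lfloor\delta^2n\rfloor$.

\smallskip
{\bf Step 2: a bound on marginals.}
For an operator $y$ on $AX$ and a vector $\xi\in AEXX'$, we claim that
\begin{equation}\label{eq:marginal}
\|(y\xi)_{AE}\|\leq\|\Tr_A(yy^*)\|\ \|\xi_E\|.
\end{equation}
Let $v=\sum_is_i\,a_i\otimes e_i$ be the Schmidt decomposition of a unit vector in $A\otimes E$. The partial inner product of $v$ with $y\xi$ is $\sum_i(a_i^*y)(s_ie_i^*\xi)$. The row of operators $(a_i^*y)_i$ has squared norm at most $\|\Tr_A(yy^*)\|$, and $\sum_is_i^2\|e_i^*\xi\|^2\leq\|\xi_E\|$. Maximizing over $v$ proves \eqref{eq:marginal}.

\smallskip
{\bf Step 3: decomposition of $x\xi$.}
Call $(\Y,h,w)$ a \emph{family} if $\Y$ is a set of contractions from a fixed space of dimension at most $k^C$ into $AEXX'$, and
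\begin{enumerate}
\item[(i)] $\|N^{-1}\Tr_{AE}(yy^*)\|\leq2\delta$ for all $y\in\Y$;
\item[(ii)] $\Y$ is a union of at most $(C/\delta)^{2h}$ sets of diameter at most $\delta$;
\item[(iii)] $hw\leq4\delta N$.
\end{enumerate}
The \emph{vectors} of the family are those $\zeta=y\xi'$, with $y\in\Y$ and $\|\xi'\|\leq1$, which satisfy $\|\zeta_{AE}\|\leq w$. By the usual volume bound, (ii) holds when the elements of $\Y$ are products of two contractions, each possibly tensored with an identity, described by $h$ complex entries in total.

We claim that there are $O(L)$ deterministic families with the following property. For every $x$ as above and every unit vector $\xi$, the vector $x\xi$ is a sum of at most one vector from each family and an error of norm at most $\delta$.

Choose $a_0$ with $\delta n\leq2^{a_0}<2\delta n$. Using the spectral projections of $\xi_E$, write
\[
\xi=\xi^1+\cdots+\xi^{a_0}+\xi^\infty,
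\]
where $\xi^a$ corresponds to the eigenvalues in $(2^{-a},2^{1-a}]$, and $\|\xi^\infty_E\|\leq1/(\delta n)$.

For $a\leq a_0$, the spectral projection has rank at most $2^a$ and commutes with $x$. Take for $\Y$ the operators $uu^*\otimes1_{AXX'}$, where $u:\C^{2^a}\to E$ is a contraction, and put
\[
h=2^an,\qquad w=2^{1-a}k\delta^2.
\]
Then (i) holds because $2^a\leq2\delta n$, and $hw=2\delta^2N$. By \eqref{eq:marginal}, $x\xi^a$ is a vector of this family.

To split $x\xi^\infty$, consider the operator $k^{-1}\Tr_A(x^2)$ on $X$. It has norm at most $\delta^2$ and trace at most $\varrho/k$. Let $\theta$ run over those numbers $\delta^2,\delta^2/2,\delta^2/4,\dots$ which are at least $\delta^2/k^2$. Let $\Pi_\theta$ be the spectral projection for $(\theta/2,\theta]$, and put $\Pi_0=1-\sum_\theta\Pi_\theta$. Since $z\leq k^2\T_jz$ for every $z\geq0$, we have $\|\Pi_0x\|\leq\delta$. Thus $\Pi_0x\xi^\infty$ is an admissible error.

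The rank of $\Pi_\theta$ is at most $p=\lfloor2\varrho/(k\theta)\rfloor$. Let $v':AX\to\C^\varrho$ be a partial isometry whose initial space is the range of $x$. Then $\Pi_\theta x=(\Pi_\theta xv'^*)v'$, and
\[
\Pi_\theta xv'^*=(1_A\otimes u)v
\]
for some contractions $u:\C^p\to X$ and $v:\C^\varrho\to A\otimes\C^p$. Take for $\Y$ all the operators $((1_A\otimes u)v)\otimes1_{EX'}$ of this form which satisfy (i), and put
\[
h=p\dim X+kp\varrho\leq2Np,\qquad w=\frac{k\theta}{\delta n}.
\]
Then $hw\leq4k\varrho/\delta\leq4\delta N$. Since $\|\Tr_A(\Pi_\theta x^2\Pi_\theta)\|\leq k\theta$, the operator $\Pi_\theta xv'^*\otimes1$ belongs to $\Y$. By \eqref{eq:marginal}, $\Pi_\theta x\xi^\infty$ is a vector of this family, with $\xi'=v'\xi^\infty$. Note that the entries of $v'$ are not counted in $h$. The claim is proved.

\smallskip
{\bf Step 4: a union bound for two families.}
Let $(\Y,h,w)$ and $(\Y',h',w')$ be two families, with vectors $\zeta$ and $\zeta'$. Regard these vectors as matrices $\hat\zeta,\hat\zeta'$ whose rows are indexed by a basis of $AE$. Then
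\[
\langle\zeta',(G\otimes T)\zeta\rangle=\Tr GK,\qquad K=\hat\zeta\,T^{\mathsf T}\hat\zeta'^*.
\]
As $\|\hat\zeta\|^2=\|\zeta_{AE}\|$ and $\|\hat\zeta\|_2\leq1$, and likewise for $\zeta'$, we have $\|K\|_2^2\leq\min(w,w')$.

Sort the pairs $(\zeta,\zeta')$ into classes according to the sets in (ii). In a given class choose representatives $y\in\Y$ and $y'\in\Y'$. The supremum of $|\Tr GK|$ over the class is at most
\[
\|y'^*(G\otimes T)y\|+2\delta\|G\|.
\]
The first term is the norm of a Gaussian series with coefficients $a_{\alpha\beta}=N^{-1/2}y'^*(e_{\alpha\beta}\otimes T)y$, where the $e_{\alpha\beta}$ are the matrix units of $AE$. By (i),
\[
\sum a_{\alpha\beta}^*a_{\alpha\beta}=y^*\,T^*\big(N^{-1}\Tr_{AE}(y'y'^*)\big)T\,y\leq2\delta,
\]
and similarly $\sum a_{\alpha\beta}a_{\alpha\beta}^*\leq2\delta$. By (G2), the expected supremum over the class is at most $C\sqrt{L\delta}$. Now (G3) and (iii) give
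\[
\E\sup_{\zeta,\zeta'}|\langle\zeta',(G\otimes T)\zeta\rangle|\leq C\sqrt{L\delta}+C\sqrt{\frac{L(h+h')\min(w,w')}N}\leq C\sqrt{L\delta}.
\]
There are $O(L^2)$ pairs of families, and the errors from Step 3 contribute $O(\delta)$ in expectation. This proves \eqref{eq:goal}.
\end{proof}

\subsection{Proof of Theorem \ref{thm:comparison}}
We work on the event of Proposition \ref{prop:uniform}. The rest of the argument is deterministic.

\smallskip
{\bf Step 1: an almost multiplicative map.}
Define $\Theta:\M_k(\C)\to\M_d(\C)$ by
\[
\Theta(a)=t^{-1}\Phi^*(a)-(t^{-1}-1)\tr(a)1.
\]
This map is unital, preserves adjoints, and satisfies $\Theta\circ\Delta_t=\Phi^*$. With $\partial a=a-\tr(a)1$, we have
\begin{equation}\label{eq:defect}
\Theta(a)\Theta(b)=\Theta(ab)+t^{-2}\,V^*(\partial a)P^\circ(\partial b)V+(t^{-1}-1)\tr(\partial a\,\partial b)1.
\end{equation}
Indeed, $\Theta(a)\Theta(b)-\Theta(ab)$ does not change when scalars are added to $a$ and $b$, so we may assume that both have trace zero. Then $\Theta(a)\Theta(b)=t^{-2}V^*aPbV$, and we substitute $P=P^\circ+t$.

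\smallskip
{\bf Step 2: a square root.}
Let $Z$ be well behaved, and put
\[
\lambda=\big(\lambda_{\max}(\D_tZ)\big)_++1/L,\qquad R=\lambda-\D_tZ,\qquad Y=R^{1/2}.
\]
Then $1/L\leq R\leq3$. By \eqref{eq:rules} and Assumption 1, $|\partial_jR|_j\leq L^{-9}$.

Let $Y_j=(\T_jR)^{1/2}$. From $Y(Y-Y_j)+(Y-Y_j)Y_j=\partial_jR$ we get
\[
Y-Y_j=\int_0^\infty e^{-uY}(\partial_jR)\,e^{-uY_j}\,du.
\]
Both $Y$ and $Y_j$ are at least $L^{-1/2}$, and $\T_j$ fixes every function of $Y_j$. Hence \eqref{eq:rules} gives
\[
|\partial_jY|_j=|\partial_j(Y-Y_j)|_j\leq\tfrac12\sqrt L\,|\partial_jR|_j\leq\delta.
\]
Next, $|\sqrt{\lambda-u}-\sqrt\lambda|\leq\sqrt L\,|u|$ for $u\leq\lambda$. Since $\D_t$ contracts $\|\cdot\|_2$, Assumption 2 gives
\[
\|Y-\sqrt\lambda\|_2^2\leq L\|Z\|_2^2\leq\delta^4n.
\]
For a nonempty $I\subseteq\{1,\dots,r\}$, put $x_I=\big(\prod_{i\in I}\partial_i\big)Y$. Each $\partial_i$ annihilates scalars, contracts $\|\cdot\|_2$, and at most doubles $\|\cdot\|$ and $|\cdot|_j$. Therefore
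\begin{equation}\label{eq:xI}
2^{-r-1}x_I\in\X_j\qquad\text{for all }j\in I.
\end{equation}

{\bf Step 3: expansion of a square.}
Let $\Theta_r=\Theta^{\otimes r}\otimes\id_B$. Write $Y$ as a sum of elementary tensors, and apply \eqref{eq:defect} in each of the $r$ factors of $\Theta_r(Y)^2$. Let $J$ be the set of factors where the second term of \eqref{eq:defect} is chosen, and $J'$ the set where the third is chosen. We obtain
\[
\Theta_r(Y)^2=\Theta_r(R)+\sum_{\substack{J\cap J'=\emptyset\\J\cup J'\neq\emptyset}}\Xi_{J,J'}\big(x_{J\cup J'}\,P_J^\circ\,x_{J\cup J'}\big).
\]
Here $\Xi_{J,J'}$ is the tensor product of $t^{-2}V^*(\cdot)V$ on the factors in $J$, of $(t^{-1}-1)\tr(\cdot)1$ on those in $J'$, of $\Theta$ on the others, and of $\id_B$. Each of these maps has completely bounded norm at most $2/t^2$.

If $J\neq\emptyset$, the corresponding term has norm at most $C/L$, by \eqref{eq:xI} and Proposition \ref{prop:uniform}. If $J=\emptyset$, first take the trace in a factor $j\in J'$; the term then has norm at most $C|x_{J'}|_j^2\leq C\delta^2$. Since $\Theta_r(Y)^2\geq0$, we conclude that
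\[
\lambda-\big((\Phi^*)^{\otimes r}\otimes\id\big)(Z)=\Theta_r(R)\geq-C/L,
\]
which proves the theorem. \qed

\subsection{Identical versus conjugate channels}
Theorem \ref{thm:comparison} fails for $\Phi\otimes\bar\Phi$. Take $B=\C$ and $Z=\phi_k\phi_k^*$. This test is well behaved, and $\lambda_{\max}(\D_tZ)=t^2+o(1)$. However, the Bell input gives it an expectation of at least $d/N$ \cite{hayden-winter}. The proof breaks down in Lemma \ref{lem:decouple}. The error term there involves the flip operator divided by $N$, whose partial transpose has norm one. This is the difference between $U\otimes U$ and $U\otimes\bar U$ found in \cite{cfn}, now seen over all inputs.

\subsection{Smoothing a test}
To produce tests satisfying Assumption 1, we apply $\D_\eps$ with $\eps=L^{-19}$ and then an operator monotone function.

\begin{lemma}\label{lem:smooth}
\begin{enumerate}
\item[(a)] If $\sigma_0\geq0$ and $\sigma=\D_\eps\sigma_0$, then $\sigma\geq\eps^r\sigma_0$ and $\sigma\geq(1-\eps)\T_j\sigma$ for all $j$.
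\item[(b)] If $Z$ is a Hermitian contraction with $\partial_jZ\geq-\eps$, then $|\partial_jZ|_j\leq\sqrt{2\eps}\leq\frac12L^{-9}$.
\end{enumerate}
\end{lemma}
\begin{proof}
In the expansion of $\D_\eps\sigma_0$ all terms are positive, and one of them is $\eps^r\sigma_0$. Also, $\sigma=\eps\sigma'+(1-\eps)\T_j\sigma'$ for some $\sigma'\geq0$, and $\T_j\sigma'=\T_j\sigma$. This proves (a).

For (b), the operator $y=\partial_jZ$ has spectrum in $[-\eps,2]$, so $y^2\leq(2-\eps)y+2\eps$. Apply $\T_j$ and use $\T_jy=0$.
\end{proof}

\section{The threshold for entanglement fidelity}\label{sec:fidelity}

\begin{theorem}\label{thm:fidelity}
Fix $0<t\leq1/2$, $\gamma\geq1$, $0<s<1$ and an integer $r\geq1$. Let $M=\lfloor k^s\rfloor$. With high probability:
\begin{enumerate}
\item[(a)] if $r<\gamma+s$, then $F_M(\Phi^{\otimes r})=t+o(1)$;
\item[(b)] if $r>\gamma+s$, then $F_M(\Phi^{\otimes r})\geq t+(1-t)t^{r-1}-o(1)$.
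\end{enumerate}
\end{theorem}

We first need a no-cloning bound for the depolarizing channel. Its proof adapts the spectral bound on the measure of intersecting families; see \cite{friedgut}.

\begin{lemma}\label{lem:nocloning}
Let $t\leq1/2$. If $0\leq Z\leq1$ and $\Tr_BZ\leq\mu$, then $\lambda_{\max}(\D_tZ)\leq t+\mu/t$.
\end{lemma}
\begin{proof}
For $I\subseteq\{1,\dots,r\}$ put $Z_I=\big(\prod_{j\notin I}\T_j\big)Z$. Then $0\leq Z_I\leq1$ and $\Tr_BZ_I^2\leq\mu$.

Let $I$ and $J$ be disjoint, and write $Z_I=[a_{\alpha\beta}]$ and $Z_J=[b_{\alpha\beta}]$ as block matrices over a basis of $B$. The entries of the first matrix commute with those of the second. For unit vectors $\xi$ and $\eta$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:mono}
|\langle\eta,Z_IZ_J\xi\rangle|=\Big|\sum_{\alpha,\beta,\kappa}\langle b_{\beta\kappa}^*\eta_\alpha,\,a_{\alpha\beta}\xi_\kappa\rangle\Big|\leq\|\Tr_BZ_J^2\|^{1/2}\,\|\Tr_BZ_I^2\|^{1/2}\leq\mu.
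\end{equation}

Now choose $I$ and $J$ at random. Independently for each $j$, put $j$ in $I$ with probability $t$, in $J$ with probability $t$, and in neither with probability $1-2t$. Then $\E Z_I=\D_tZ$. For one index, the Markov operator leading from $I$ to $J$ has eigenvalues $1$ and $-t/(1-t)$. For $r$ indices, its eigenvalues are therefore all at least $-t/(1-t)$.

Let $\xi$ be a unit eigenvector of $\D_tZ$ for its largest eigenvalue $\lambda$, and put $v_I=Z_I\xi$. Then $\E v_I=\lambda\xi$ and $\E\|v_I\|^2\leq\lambda$. By \eqref{eq:mono},
\[
\mu\geq\E\langle v_I,v_J\rangle\geq\lambda^2-\frac t{1-t}(\lambda-\lambda^2)=\frac{\lambda(\lambda-t)}{1-t}.
\]
If $\lambda\geq t$, this gives $\lambda-t\leq\mu/t$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:fidelity}]
{\bf Step 1: lower bounds.}
Since $s<1$, we have $M\leq\ell$, and Lemma \ref{lem:flag} gives $F_M(\Phi^{\otimes r})\geq t-o(1)$ for every $r$. If $r>\gamma+s$, then $m=\min(n,\ell^{r-1})$ satisfies $km\geq L^2nM$. Part (b) follows from \eqref{eq:shieldF} and \eqref{eq:ex1}.

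\smallskip
{\bf Step 2: the upper bound.}
Let $r<\gamma+s$ and $B=\C^M$. Since $r+s<\gamma+2$, condition \eqref{eq:dim} holds, and we work on the event of Theorem \ref{thm:comparison}. The fidelity of a code with decoder $\mathcal R$ is the expectation, in an output state of $\Phi^{\otimes r}\otimes\id$, of
\[
Z_0=(\mathcal R^*\otimes\id)(\phi_M\phi_M^*).
\]
This operator satisfies $0\leq Z_0\leq1$ and $\Tr_BZ_0=1/M$. Put
\[
\sigma=\eps^{-r}\D_\eps Z_0,\qquad f(u)=\frac u{u+1/L},\qquad Z=f(\sigma).
\]
The function $f$ is operator monotone and operator concave on $[0,\infty)$, and $0\leq Z\leq1$. By Lemma \ref{lem:smooth}(a) and the operator Jensen inequality,
\[
Z\geq f\big((1-\eps)\T_j\sigma\big)\geq(1-\eps)f(\T_j\sigma)\geq(1-\eps)\T_jZ.
\]
Thus $\partial_jZ\geq-\eps$, and Assumption 1 follows from Lemma \ref{lem:smooth}(b).

Since $Z\leq L\sigma$, we have $\Tr_BZ\leq\mu$, where $\mu=L\eps^{-r}/M=k^{-s+o(1)}$. Hence
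\[
\|Z\|_2^2\leq\Tr Z\leq k^{r-s+o(1)},
\]
and Assumption 2 holds because $r-s<\gamma$.

Finally, $Z\geq f(Z_0)\geq Z_0/(1+1/L)$. By Theorem \ref{thm:comparison} and Lemma \ref{lem:nocloning}, every code has fidelity at most
\[
(1+1/L)\,(t+\mu/t+C/L)=t+O(1/L).\qedhere
\]
\end{proof}

\section{Coherent information and quantum capacity}\label{sec:coherent}

\subsection{A fixed number of uses}

\begin{theorem}\label{thm:coherent}
Fix $0<t<1$, $\gamma\geq1$, $s>0$ and an integer $r\geq1$. Let $M=\lfloor k^s\rfloor$. With high probability:
\begin{enumerate}
\item[(a)] if $r<\gamma-s$, then
\[
I_c^M(\Phi^{\otimes r})\leq r(2t-1)_+\log k+O(\log\log k);
\]
\item[(b)] if $r>\gamma-s$ and $s\leq1$, then
\[
I_c^M(\Phi^{\otimes r})\geq\big[(2t-1)s+(1-t)t^{r-1}\min(2s,\,r+s-\gamma)\big]\log k-O(\log\log k);
\]
\item[(c)] if $r<\gamma/2$, then, with no restriction on the input,
\[
I_c(\Phi^{\otimes r})=r(2t-1)_+\log k+O(\log\log k).
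\]
\end{enumerate}
\end{theorem}
\begin{proof}
{\bf Step 1: a test for the entropy difference.}
Assume $r<\gamma-s$. Let $B=\C^M$, $D=k^rM$ and $b=\log(2D)$. Then $D\leq nL^{-33}$, so \eqref{eq:dim} holds and every contraction satisfies Assumption 2. We work on the event of Theorem \ref{thm:comparison}.

Let $\omega$ be any output state of $\Phi^{\otimes r}\otimes\id_B$, and put
\[
\sigma=\D_\eps\Big(\frac\omega2+\frac1{2D}\Big),\qquad\tau=\Tr_B\sigma,\qquad Z=\frac{\log\sigma-(\log\tau)\otimes1}b.
\]
Both logarithms lie between $-b$ and $0$, so $\|Z\|\leq1$. The logarithm is operator monotone and operator concave. By Lemma \ref{lem:smooth}(a),
\[
\log\sigma\geq\log\T_j\sigma+\log(1-\eps)\geq\T_j\log\sigma-2\eps,
\]
and the same holds for $\tau$. Apply Lemma \ref{lem:smooth}(b) to $b^{-1}\log\sigma$ and to $b^{-1}(\log\tau)\otimes1$. The triangle inequality shows that $Z$ satisfies Assumption 1.

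From $\sigma\geq\frac12\eps^r\omega$ we get $-S(\omega)\leq\Tr[\omega\log\sigma]+\log(2\eps^{-r})$. Positivity of the relative entropy gives $S(\Tr_B\omega)\leq-\Tr[\omega\log\tau]$. Hence, by Theorem \ref{thm:comparison},
\begin{equation}\label{eq:entropytest}
S(\Tr_B\omega)-S(\omega)\leq b\Tr[\omega Z]+O(\log L)\leq b\big(\lambda_{\max}(\D_tZ)\big)_++O(\log L).
\end{equation}

{\bf Step 2: the depolarizing side.}
Let $\xi$ be a unit eigenvector of $\D_tZ$ for its largest eigenvalue, and put $\omega'=\D_t(\xi\xi^*)$. The map $\D_t$ is its own adjoint. Writing $S(\cdot\|\cdot)$ for the relative entropy, we get
\[
b\,\lambda_{\max}(\D_tZ)=b\Tr[\omega'Z]=S(\Tr_B\omega')-S(\omega')-S(\omega'\|\sigma)+S(\Tr_B\omega'\|\tau).
\]
The relative entropy decreases under partial trace, so the right-hand side is at most $I_c(\Delta_t^{\otimes r})$. Together with \eqref{eq:depol} and \eqref{eq:entropytest}, this proves (a).

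\smallskip
{\bf Step 3: the remaining assertions.}
For (b), apply \eqref{eq:shieldI} and \eqref{eq:ex1} with message dimension $\min(M,\ell)$. The logarithm of the minimum in \eqref{eq:shieldI} is
\[
\min(2s,\,1+s,\,r+s-\gamma)L-O(\log L),
\]
and $2s\leq1+s$.

The upper bound in (c) is (a) with $s=r$, by Lemma \ref{lem:rank}. The lower bound holds because $I_c\geq0$ and because $\Phi$ simulates $\Er_{\ell,t}$, whose coherent information on the maximally mixed input is $(2t-1)\log\ell$.
\end{proof}

At $t=1/2$ and for $s\leq1$, parts (a) and (b) give a second sharp threshold. Inputs of rank at most $k^s$ reach a coherent information of order $\log k$ when $r>\gamma-s$, and only $O(\log\log k)$ when $r<\gamma-s$.

For rank $k$ we can also settle the boundary case $r=\gamma-1$. Split the eigenvectors of an input into at most $2L^{34}$ groups, each of size at most $kL^{-34}$. The input is a mixture of the corresponding states, so its entropy difference exceeds the largest of theirs by at most $\log(2L^{34})$. The proof of (a) applies to these states, since it only uses $D\leq nL^{-33}$. Thus, at $t=1/2$, inputs of rank at most $k$ need exactly $\lfloor\gamma\rfloor$ uses.

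\subsection{The capacity}

\begin{theorem}\label{thm:capacity}
There is an absolute constant $c>0$ such that, for fixed $\gamma\geq2$ and $1/2-c/\gamma\leq t<1$, with high probability
\[
Q(\Phi)\geq c\gamma^{-2}\log k.
\]
In particular, for any $r\geq1$, any $\gamma>2r$ and any $t\in[1/2-c/\gamma,\,1/2]$, with high probability
\[
\frac{I_c(\Phi^{\otimes r})}{Q(\Phi)}=O\Big(\frac{\log\log k}{\log k}\Big).
\]
\end{theorem}
\begin{proof}
Put
\[
q_0=\inf_{g\geq3}\ \mathbb P\Big[\mathrm{Bin}\Big(g^2,\frac12-\frac1g\Big)\geq\frac{g^2+g}2\Big].
\]
Each of these probabilities is positive. By the central limit theorem they converge to the probability that a standard Gaussian exceeds $3$. Hence $q_0>0$, and we set $c=q_0/12$.

Let $g=\lceil\gamma\rceil+1$, so that $3\leq g\leq2\gamma$. Then $t\geq1/2-1/g$, and the probability $q$ in \eqref{eq:ex2} is at least $q_0$. By \eqref{eq:shieldI} with $M=\ell$ and $m=n$,
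\[
I_c\big(\Phi^{\otimes(g^2+1)}\big)\geq\big[2t-1+2(1-t)q_0\big]L-O(\log L).
\]
The bracket equals $q_0+(2t-1)(1-q_0)$, which is at least $q_0-c=11c$. Since $g^2+1\leq5\gamma^2$, the first assertion follows from \eqref{eq:LSD}. The second follows from Theorem \ref{thm:coherent}(c).
\end{proof}

\section{Discussion}

Below the thresholds found here, identical copies of a Haar channel obey the same bounds on quantum communication as depolarizing channels, however the code is adapted to the channel. Above the thresholds, the other uses can carry enough of a shield to recover information that one use had scrambled.

Several questions remain. We do not treat the boundary case $r=\gamma+s$ of Theorem \ref{thm:fidelity}, and we do not determine the optimal fidelity above it. For inputs of unrestricted rank at $t=1/2$, we have not decided whether the coherent information is of order $\log k$ in the range $\gamma/2\leq r\leq\gamma-1$; we expect that it is not. Finally, all our upper bounds concern a fixed number of uses. A matching upper bound on $Q(\Phi)$ would require control of tests of arbitrarily large rank, which the union bound in Proposition \ref{prop:uniform} does not provide.

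\end{document}
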